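# How Often Must a POMDP-lite Agent Replan?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A POMDP-lite with a static hidden parameter is a collection of $N$ Markov decision processes (MDPs), one of which is the true one. The algorithm of Chen, Frazzoli, Hsu, and Lee freezes the belief, solves an MDP, takes one action, and starts again. We determine, up to logarithmic factors, how many of these solves are needed. Consider a finite model with effective horizon $H=1/(1-\gamma)$ and values normalized to $[0,1]$. For small $\epsilon$, there are models in which every agent within $\epsilon$ of the Bayes-optimal value must use $\Omega(\min\{N/\epsilon,H\})$ successive MDP policies, whatever reward bonus it uses. Conversely, $O((N/\epsilon)L\ln^4(N/\epsilon))$ policies suffice for every model and every prior, where $L=\min\{N,\ln(3H),\ln(|S|N/\epsilon)\}$. In particular, the number stays bounded as the horizon grows. The upper bound is an existence result and does not give an efficient way to find the policies. If the hidden variable changes deterministically, $\Omega(H)$ policies can be necessary even for $N=2$.

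## I. Introduction

A robot that is unsure of its environment revises its belief with every observation. Revising the belief is usually cheap, and revising the plan is usually expensive. It is therefore useful to know how long a plan can be kept.

The question takes a precise form in *POMDP-lite*, the model of Chen, Frazzoli, Hsu, and Lee [5]. They show that a POMDP with a static hidden variable is a collection of MDPs on a common state space $S$. Their algorithm holds the belief fixed, adds an exploration bonus to the mean MDP, and solves it. The result is a map from states to actions, which we call a *plan*. The algorithm uses each plan for a single step.

Far fewer plans may be enough. In the one-shot Tiger problem [5], [9], the agent listens until it is confident and then opens a door. Its belief changes at every step, yet two plans give the optimal policy: "always listen", followed by "open the safer door". Now suppose that the agent must also place a small bet after every sound. The best bet follows the belief, so every delay in replanning has a cost. It is not obvious that these costs can be kept small over an arbitrarily long task.

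We ask how many plans an agent needs in order to come within $\epsilon$ of the normalized Bayes-optimal value. The agent may choose the plans and the switching times in any way.

- *Lower bound.* For a static parameter with $N$ values and small $\epsilon$, the agent can need $\Omega(\min\{N/\epsilon,H\})$ plans (Theorem 1). The dependence on $N$ is linear, although there are only $\ln N$ nats to learn.
- *Upper bound.* For every finite static model and every prior, $O((N/\epsilon)L\ln^4(N/\epsilon))$ plans suffice (Theorem 3). The factor $L$ is at most $N$, at most $\ln(3H)$, and at most $\ln(|S|N/\epsilon)$. We assume no separation between the MDPs and no monotonicity of information gain.
- *Deterministic hidden dynamics.* POMDP-lite also allows the hidden variable to change deterministically. In that case no horizon-free bound holds unless the MDP state is enlarged (Theorem 2).

The main work is in the upper bound. We prove a comparison principle for convex value functions: if no single plan improves on such a function by more than $\kappa$, then no policy improves on it by more than about $\sqrt{N\kappa}$ (Theorem 4).

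## II. Related Work

Internal reward methods [5], [10], [17] solve a frozen-belief MDP repeatedly. Their guarantees count the steps on which the agent is suboptimal. BOSS [2] solves a new MDP only when a state-action pair becomes known, and its guarantee has the same form. Such guarantees allow an early, irreversible loss. We require near-optimal value from the first step, and we count the solves.

Reinforcement learning with low switching cost [3], [15] also counts policy changes. Qiao et al. [15] find the optimal number for $\sqrt T$ regret in episodic tabular MDPs. It grows linearly with the numbers of states and actions and with the episode length. Our setting has no resets, and our benchmark is the Bayes-optimal policy.

Kong and Indelman [11] give performance guarantees for skipping replanning in POMDPs. Musavi et al. [14] schedule a budget of updates in time-varying MDPs. Mladenov et al. [13] bound the loss from holding actions fixed when a latent state evolves slowly. Collections of MDPs are also studied in verification as multiple-environment MDPs [4], [16]. To our knowledge, none of these works determines the number of plans needed for Bayesian near-optimality.

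The closest technique is Krylov's analysis of piecewise constant controls for diffusions [12], sharpened by Jakobsen, Picarelli, and Reisinger [8]. From it we take the idea of smoothing the restricted value function and showing that the result nearly satisfies the unrestricted Bellman inequality. Those bounds depend on the time horizon and on regularity of the coefficients. We also use the penalized maximum argument from viscosity theory [6], the replacement of history-dependent policies by memoryless ones [7], and the log-determinant potential of linear bandits [1]. In our proof the covariance of the smoothing is itself a variable in the maximum argument.

## III. Replanning in POMDP-lite

### A. Definition

By Theorem 1 of [5], a static POMDP-lite is a collection of MDPs $(S,A,T_\theta,R_\theta,\gamma)$ with $\theta\in\{1,\dots,N\}$. An MDP state consists of the observable state and the latest observation. We assume that $S$ and $A$ are finite, $N\ge2$, $R_\theta\in[0,1]$, and $0\le\gamma<1$. We write $H=1/(1-\gamma)$.

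A policy $\pi$ maps histories of states and actions to actions. Its normalized value and the Bayes-optimal value at a belief $b$ are
$$
V^\pi_\theta(s)=(1-\gamma)\,\mathrm E^\pi_\theta\sum_{t\ge0}\gamma^tR_\theta(s_t,a_t),\qquad V^*(b,s)=\max_\pi\sum_\theta b_\theta V_\theta^\pi(s).
$$

**Definition 1.** A *plan* is a map $f:S\to A$. A *$K$-plan policy* selects a plan $f_t$ from the history up to $s_t$, plays $f_t(s_t)$, and changes its plan at most $K-1$ times on every run. Let $U_K(b,s)$ be the best value of a $K$-plan policy, and let
$$
\Delta_K=\max_{b,s}\,\big(V^*(b,s)-U_K(b,s)\big).
$$
The *replanning complexity* $K(\epsilon)$ is the least $K$ with $\Delta_K\le\epsilon$.

Suppose that an algorithm solves at most $K$ MDPs on $S$ and follows the latest solution in between. It is a $K$-plan policy or a mixture of such policies, whatever its bonus and its rule for replanning. Mixing cannot raise the value above $U_K$. Playing optimally for the first $K$ steps gives $\Delta_K\le\gamma^K$, so
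$$
K(\epsilon)\le\lceil H\ln(1/\epsilon)\rceil. \tag{1}
$$

### B. Lower Bound

**Theorem 1.** For all $N\ge2$, $\gamma\in[0,1)$, and $0<\epsilon\le1/20000$, there is a static POMDP-lite with $|S|,|A|=O(N/\epsilon)$ and rewards independent of $\theta$ for which
$$
K(\epsilon)=\Omega\big(\min\{N/\epsilon,\,H\}\big).
$$

*Proof of Theorem 1.* The claim is trivial for $H<6$. Otherwise let
$$
n=\min\{\lfloor 1/(20000\epsilon)\rfloor,\lfloor H/6\rfloor\},\qquad m=\min\{\lfloor N/2\rfloor,\lfloor H/(6n)\rfloor\}.
$$
Then $mn=\Omega(\min\{N/\epsilon,H\})$ and $3mn\le H/2$. The prior is uniform on $2m$ parameter values, arranged in pairs $(i,+),(i,-)$. The task has $mn$ rounds, with $n$ consecutive rounds for each pair. Let $\sigma^2=1/(20n)$. A round of pair $i$ takes three steps.

1. The agent receives a signal $x\in\{-1,1\}$. It has probability $(1\pm\sigma x)/2$ if $\theta=(i,\pm)$, and probability $1/2$ otherwise.
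2. The agent moves to the betting state of the round and receives an uninformative observation. The MDP state no longer records $x$.
3. The agent bets $y\in\{0,\frac1{20n},\dots,1\}$. If $\theta$ belongs to pair $i$, the bet is settled with probability $1/(2n)$. A settled bet loses with probability $(1-y)^2$ under $(i,+)$ and $y^2$ under $(i,-)$, and wins otherwise. If the bet is not settled, the next round begins.

Winning and losing are absorbing, and finishing all rounds counts as losing. The winning state has reward 1, and all other states have reward 0.

Let $\mathrm E_0$ denote expectation over unsettled runs with independent fair signals. Let $u_j^\pm$ be the product of $1\pm\sigma x$ over the signals of the current pair up to round $j$. The value of a policy is
$$
\sum_{j=1}^{mn}\omega_j\,\mathrm E_0\big[u_j^++u_j^--\ell_j\big],\qquad \ell_j=u_j^+(1-y_j)^2+u_j^-y_j^2 .
$$
If round $j$ is the $j'$-th round of its pair, then $\omega_j=\gamma^{3j}(1-\frac1{2n})^{j'-1}/(4mn)\ge1/(16mn)$. The optimal policy minimizes each $\ell_j$ separately.

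Fix a $K$-plan policy and the history before round $j$. Let $u^\pm$ be the two products before the new signal. Call the round *attended* if, for at least one value of the signal, the plan changes between receiving the signal and placing the bet.

In an unattended round, $y_j$ does not depend on the signal. The conditional mean of $\ell_j$ is then at least $u^+u^-/(u^++u^-)$. Put $v=(u^+-u^-)/(u^++u^-)$. For the optimal policy, the conditional mean is at most
$$
\frac{u^+u^-}{u^++u^-}\cdot\frac{1-\sigma^2}{1-\sigma^2v^2}+\frac{u^++u^-}{4(20n)^2},
$$
where the last term accounts for the grid of bets. Call the round *balanced* if $u^+,u^-\in[\frac12,\frac32]$. In a balanced, unattended round, the two means differ by at least
$$
\frac{u^+u^-}{u^++u^-}\,\sigma^2(1-v^2)-\frac{\sigma^2}{16}\ge\frac{3\sigma^2}{16}-\frac{\sigma^2}{16}=\frac1{160n}.
$$

Each of $u^\pm$ has mean 1 and variance at most $e^{1/20}-1$. By Chebyshev's inequality, each round is balanced with probability at least $1/2$. An attended round contains a change of plan with conditional probability at least $1/2$, so at most $2K$ rounds are attended in expectation. If $K\le mn/8$, at least $mn/4$ rounds are balanced and unattended in expectation. Hence
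$$
\Delta_K\ge\frac{mn}4\cdot\frac1{16mn}\cdot\frac1{160n}=\frac1{10240\,n}>\epsilon. \qquad\blacksquare
$$

### C. Deterministic Hidden Dynamics

When the hidden variable changes, the transformation in [5] adds the whole history to the MDP state. Some enlargement is necessary for a horizon-free bound.

**Theorem 2.** There is a POMDP-lite with two observable states, two actions, and a deterministically changing hidden bit for which plans on the unenlarged state space have $\Delta_K\ge\gamma^2/2-2K/H$.

*Proof of Theorem 2.* Let the observable states $x_1,x_2,\dots$ be independent fair bits, and let there be no other observations. Let $\theta_0=0$ and $\theta_{t+1}=\theta_t\oplus x_t$. The reward is 1 if $a_t=\theta_t$ and 0 otherwise, so $V^*=1$.

For $t\ge2$, pair the histories up to time $t$ that differ only in $x_{t-1}$. If neither changes its plan at time $t-1$ or $t$, both take the same action at time $t$, and one of them is wrong. Thus $P(a_t\ne\theta_t)\ge\frac12-P(\text{change at }t-1\text{ or }t)$. Multiply by $(1-\gamma)\gamma^t$ and sum over $t\ge2$. $\blacksquare$

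It is enough to add to the state the map that sends each initial hidden value to its current value. The model is then static, with $|S|N^N$ states, and the next section applies to it.

## IV. Analysis

We now show that Theorem 1 is nearly tight. The lemmas of this section are proved under Technical Proofs.

### A. Replanning Complexity

**Theorem 3.** Let $0<\epsilon\le1/2$, and put
$$
\lambda=\ln(N/\epsilon),\qquad L=\min\{N,\ \ln(3H),\ \ln(|S|N/\epsilon)\}.
$$
Every finite static POMDP-lite satisfies $K(\epsilon)=O(NL\lambda^4/\epsilon)$, with an absolute constant.

Together with (1) and Theorem 1, this shows that the worst-case replanning complexity for small $\epsilon$ is $\min\{N/\epsilon,H\}$, up to factors polylogarithmic in $N$, $1/\epsilon$, and $H$.

We first absorb the discount into the dynamics. After action $a$ in state $s$, the run moves with probability $1-\gamma$ to a terminal state that records $(s,a)$ and pays $R_\theta(s,a)$. Otherwise it follows $T_\theta$. Nothing else is paid. Call this kernel $P_\theta$. Values are unchanged, and runs have expected length $H$. Let $\mathcal C_s\subseteq[0,1]^N$ be the compact set of value vectors $(V^\pi_\theta(s))_\theta$.

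We extend value functions homogeneously to weight vectors $w\in\mathbb R_+^N$. We write $|w|$ for the $L_1$ norm and $\|w\|$ for the Euclidean norm. Products, quotients, logarithms, and inequalities of vectors are coordinatewise.

Let $Q$ be a mixture of the kernels $P_\theta$ that gives positive weight to each $\theta$ in the support of $w$. Expectations over runs are taken under $Q$. Define the likelihood ratios
$$
\Lambda_{t,\theta}=\prod_{j<t}\frac{P_\theta(s_{j+1}\mid s_j,a_j)}{Q(s_{j+1}\mid s_j,a_j)}.
$$
Stopping times may use independent randomness, and they occur no later than termination. For a stopping time $\tau$ and a bounded $Z$ determined by time $\tau$, we have $\mathrm E[\Lambda_{\tau,\theta}Z]=\mathrm E_\theta[Z]$. The *gain* of a homogeneous function $F$ from $(w,s)$, under a policy and a stopping time, is
$$
\mathrm E\,F(w\Lambda_\tau,s_\tau)-F(w,s).
$$
It does not depend on the choice of $Q$. A linear function of $w$ alone has zero gain.

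**Definition 2.** A function $F(w,s)$ is *regular* if it is convex and positively homogeneous in $w$, satisfies $0\le F(w+v,s)-F(w,s)\le|v|$ for $v\ge0$, and equals $V^*$ at terminal states. It is *$\kappa$-stable* if its gain is at most $\kappa|w|$ for every $(w,s)$, every plan, and every stopping time.

**Theorem 4.** There is an absolute constant $c\in(0,1/100]$ with the following property. Let $0<\epsilon\le c$ and $\kappa=c^2\epsilon^2/(NL\lambda^4)$. Every regular $\kappa$-stable $F$ satisfies $V^*(b,s)\le F(b,s)+11\epsilon$ at all beliefs and states.

*Proof of Theorem 3.* Following one plan until $\tau$ and then a $j$-plan policy uses at most $j+1$ plans. Hence $\mathrm E\,U_j(w\Lambda_\tau,s_\tau)\le U_{j+1}(w,s)$ for every plan and stopping time. It follows that the regular function
$$
F=\frac1K\sum_{j=K}^{2K-1}U_j\le U_{2K}
$$
has gain at most $(U_{2K}-U_K)(w,s)/K$ under every plan. So $F$ is $(\Delta_K/K)$-stable.

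Apply Theorem 4 with accuracy $c\epsilon'$. There is an integer $B=O(NL\lambda^4)$ such that, for every $\epsilon'\in[\epsilon/2,1]$,
$$
\Delta_K/K\le\epsilon'^2/B\quad\Longrightarrow\quad\Delta_{2K}\le\epsilon'.
$$
Let $K_i=4B\,2^i$. Starting from $\Delta_{K_0}\le1$, induction gives $\Delta_{K_i}\le2^{-i}$ for $i\le\lceil\log_2(1/\epsilon)\rceil$. $\blacksquare$

### B. Proof of Theorem 4

Multiplying the weights by random noise commutes with Bayes' rule. After such smoothing, the regret of an action is comparable at nearby beliefs. A plan can then imitate any policy with comparable regret, as long as the beliefs that occur at each state lie close together.

Noise has a price, because it raises a convex function, most sharply at a kink. We therefore add noise only in directions where it is cheap. In the remaining directions the function is strongly curved, and this curvature keeps the beliefs close together.

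For a covariance matrix $\Sigma$, let $\zeta_\theta=\exp(G_\theta-\Sigma_{\theta\theta}/2)$ with $G\sim\mathcal N(0,\Sigma)$, and define
$$
\mathcal S_\Sigma F(w,s)=\mathrm E_\zeta F(w\zeta,s).
$$
We have $\mathrm E\zeta_\theta=1$, $\mathrm E|\zeta_\theta-1|\le\sqrt{\Sigma_{\theta\theta}}$, and $\mathcal S_\Sigma\mathcal S_{\Sigma'}=\mathcal S_{\Sigma+\Sigma'}$. By Jensen's inequality, $\mathcal S_\Sigma F$ is nondecreasing in $\Sigma$ for convex $F$. The gain of $\mathcal S_\Sigma F$ from $w$ is the average gain of $F$ from $w\zeta$. Smoothing preserves both regularity and $\kappa$-stability.

Fix $F$ as in Theorem 4, and set
$$
\eta=\frac\epsilon\lambda,\qquad\delta=\frac{c\,\epsilon}{NL\lambda^3},\qquad\delta_1=\frac\delta{2000},\qquad k=\lceil880\lambda\rceil .
$$
Then $\kappa=c\eta\delta$. Since $\epsilon\le c$, $L\le N$, and $\lambda\le N/\epsilon$, we also have $\delta\ge\kappa\ge e^{-8\lambda}$. The letter $C$ denotes absolute constants that do not depend on $c$, and $c$ is taken sufficiently small. In particular, $3\kappa<\delta_1$. For a value vector $\alpha$, write $\hat\alpha=\alpha+\eta\alpha^2$.

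The first lemma selects a point where Theorem 4 would fail, together with a noise suited to that point.

**Lemma 1 (Extremal Point).** Suppose that $V^*-F>11\epsilon$ at some belief and state. Then there exist

- a belief $b$ with support $J$ and $b_\theta\ge\epsilon/N$ on $J$,
- a state $s^\circ$, a vector $\alpha^\circ\in\mathcal C_{s^\circ}$, and a vector $p\in[0,1]^J$,
- a $J\times J$ matrix $\Sigma$ with eigenvalues in $[\epsilon^2,10^{-4}]$,

with the following properties. For $w\in\mathbb R_+^J$ and $\alpha\in\mathcal C_s$, put
$$
\Phi=\mathcal S_\Sigma F,\qquad\Psi(w,s)=\Phi(w,s)-\langle p,w\rangle,\qquad D_0(w)=\sum_\theta w_\theta\ln\frac{w_\theta}{|w|b_\theta},
$$
$$
\Gamma(w,s,\alpha)=\Psi(w,s)-\langle\hat\alpha-\hat\alpha^\circ,w\rangle-\eta D_0(w).
$$

(a) $\Gamma\ge0$ everywhere, and $\Psi(b,s^\circ)=0$.

(b) $\Gamma(w,s,\alpha)\ge\epsilon|w|$ if $s$ is terminal.

(c) For every $u\in\mathbb R^J$,
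$$
\Gamma(w,s,\alpha)+\mathcal S_{uu^\top}\Phi(w,s)-\Phi(w,s)\ge\frac{\eta|w|}N\Big(\ln(1+u^\top\Sigma^{-1}u)-10^4\|u\|^2\Big).
$$

Assume from now on that these objects exist. We restrict all vectors to $J$ and take $Q=\sum_\theta b_\theta P_\theta$, the mean MDP at $b$. Define
$$
I(s,a)=\sum_\theta b_\theta\,\mathrm{KL}\big(P_\theta(\cdot\mid s,a)\,\|\,Q(\cdot\mid s,a)\big),\qquad D(w)=\sum_\theta\Big(w_\theta\ln\frac{w_\theta}{b_\theta}-w_\theta+b_\theta\Big).
$$
Both $D$ and $D_0$ are nonnegative. Suppose that $b/3\le w\le3b$, and let $w'$ be the weights after one step from $(s,a)$. With $P_w=\sum_\theta w_\theta P_\theta/|w|$,
$$
\begin{aligned}
\mathrm E D(w')-D(w)&=\textstyle\sum_\theta w_\theta\mathrm{KL}(P_\theta\|Q)\le3I(s,a),\\
\mathrm E D_0(w')-D_0(w)&=\textstyle\sum_\theta w_\theta\mathrm{KL}(P_\theta\|P_w)\ge I(s,a)/3.
\end{aligned}\tag{2}
$$
The last inequality uses the fact that $Q$ minimizes $\sum_\theta b_\theta\mathrm{KL}(P_\theta\|\cdot)$.

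**Definition 3.** For each state $s$, let
$$
m(s)=\min_{w\ge0}\big(\Psi(w,s)+D(w)\big),\qquad m_0(s)=\min_{w\ge0}\Big(\max_{\alpha\in\mathcal C_s}\langle\hat\alpha-\hat\alpha^\circ,w\rangle+D(w)\Big).
$$
The *center* $z(s)$ is the minimizer in $m(s)$. The *excess* is $h(w,s)=\Psi(w,s)+D(w)-m(s)\ge0$. A state is *open* if $m(s)-m_0(s)\le\delta$.

Lemma 1(a) gives $m\ge m_0$, $z(s^\circ)=b$, and $m(s^\circ)=m_0(s^\circ)=0$. Thus $s^\circ$ is open. The next lemma says that, at an open state, weights of small excess are close to the center on the scale of the noise.

**Lemma 2 (Narrowness).**

(a) For every state, $b/e\le z(s)\le eb$ and $h(w,s)\ge\|\sqrt w-\sqrt{z(s)}\|^2$. If $h(w,s)\le\delta$, then $b/3\le w\le3b$.

(b) Terminal states are not open.

(c) If $s$ is open and $h(w,s)\le\delta$, then $x=\ln(w/z(s))$ satisfies $x^\top\Sigma^{-1}x\le Cc/(L\lambda)$.

We measure the growth of the excess by a clock that depends only on the state and the action.

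**Lemma 3 (Clock).** There is a function $\bar m$ with $m\le\bar m\le m+3\kappa$ such that, for every nonterminal $s$ and every $a$,
$$
q(s,a):=\bar m(s)-\sum_{s'}Q(s'\mid s,a)\,\bar m(s')+3I(s,a)\ge0.
$$

**Definition 4.** For $\beta\in[0,1]$, a *$\beta$-phase* starts in an open state $s_0$. After a transition from $(s,a)$, it ends if any of the following occurs:

- the new state is not open;
- a *clock coin*, with heads probability $\min\{1,q(s,a)/\delta_1\}$, lands heads;
- an independent coin, with heads probability $1-\beta$, lands heads.

The run *exits* at the first time $t$ at which the phase has not ended and $h(z(s_0)\Lambda_t,s_t)>\delta$.

Let $F_i=\mathcal S_{i\Sigma/k}F$, so that $F_k=\Phi$. Let $d_i(\beta)\in[0,1]$ be the supremum of the gain of $F_i$ over all $|w|=1$, all open starting states, *all policies*, and all stopping times no later than the end of the $\beta$-phase.

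**Lemma 4 (Confinement).** Suppose that $d_k(\beta)\le\delta_1$. For every policy and every open starting state, $P(\text{exit})\le0.004$. Moreover $\mathrm E[\max_\theta\Lambda_{\tau,\theta};\ \text{exit}]\le0.06$, where $\tau$ is the exit time.

**Lemma 5 (Contraction).** If $d_k(\beta)\le\delta_1$, then $d_k(\beta)\le3\kappa$.

*Proof of Theorem 4.* Suppose that the theorem fails, and take the objects above.

We first show that $d_k(1)\le3\kappa$. A $0$-phase lasts one step, so $d_k(0)\le\kappa$ by stability. For a fixed policy and stopping rule, a $\beta$-phase and a $\beta'$-phase can be coupled to differ with probability at most $H|\beta-\beta'|$ under each $\theta$. Since $0\le\Phi(w,s)\le|w|$, the function $d_k$ is continuous. By Lemma 5 it takes no value in $(3\kappa,\delta_1]$. Hence $d_k(1)\le3\kappa$.

Now run a policy with value vector $\alpha^\circ$ from $s^\circ$. Stop at the time $\tau$ when the $1$-phase ends or the run exits. Put $w_t=b\Lambda_t$, and let $\alpha_t\in\mathcal C_{s_t}$ be the value vector of the remaining policy. Define
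$$
X=\mathrm E\langle w_\tau,(\alpha_\tau-\alpha^\circ)^2\rangle,\qquad Y=\mathrm E\sum_{t<\tau}I(s_t,a_t),\qquad v=\hat\alpha_\tau-\hat\alpha^\circ.
$$
Under $P_\theta$ the process $\alpha_{t,\theta}$ is a bounded martingale, so $\mathrm E\langle v,w_\tau\rangle=\eta X$. Before $\tau$ we have $b/3\le w_t\le3b$. Lemma 1(a) and (2) therefore give
$$
\eta X+\eta Y/3\le\mathrm E\,\Psi(w_\tau,s_\tau)\le3\kappa=3c\eta\delta.
$$
Thus $X$ and $Y$ are at most $Cc\delta$, and so is $\mathrm ED(w_\tau)\le3Y$.

Each coordinate satisfies $|v_\theta|\le\frac32|\alpha_{\tau,\theta}-\alpha^\circ_\theta|\le\frac32$. Taking $\alpha=\alpha_\tau$ in the definition of $m_0$,
$$
\begin{aligned}
m_0(s_\tau)&\ge\min_w\big(\langle v,w\rangle+D(w)\big)=\langle b,1-e^{-v}\rangle\ge\langle b,v-v^2\rangle\\
&\ge\langle w_\tau,v\rangle-3\langle w_\tau,v^2\rangle-7\|\sqrt{w_\tau}-\sqrt b\|^2 .
\end{aligned}
$$
For the last step, put $y=\sqrt{w_\tau}-\sqrt b$ and use $b=w_\tau-2y\sqrt{w_\tau}+y^2\le2w_\tau+2y^2$. Since $\|y\|^2\le D(w_\tau)$, we obtain $\mathrm E\,m_0(s_\tau)\ge-Cc\delta$. By Lemma 3 and $m\ge m_0$,
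$$
\mathrm E\sum_{t<\tau}q(s_t,a_t)+\mathrm E\,(m-m_0)(s_\tau)\le3\kappa+3Y-\mathrm E\,m_0(s_\tau)\le Cc\delta,
$$
$$
\mathrm E\,h(w_\tau,s_\tau)\le3\kappa+3Y-\mathrm E\,m_0(s_\tau)\le Cc\delta .
$$

The run stops because of the clock coin, a state that is not open, or an exit. These events have probabilities at most $\mathrm E\sum_{t<\tau}q/\delta_1$, $\mathrm E(m-m_0)(s_\tau)/\delta$, and $\mathrm Eh(w_\tau,s_\tau)/\delta$. Their sum is at most $Cc<1$. But the run stops almost surely, because terminal states are not open. This is a contradiction. $\blacksquare$

## V. Conclusion

In a static POMDP-lite, the worst-case number of plans needed for a small normalized loss $\epsilon$ is $\min\{N/\epsilon,H\}$, up to logarithmic factors. The lower bound applies to every method that acts by solving MDPs on the given state space. The upper bound shows that the number of solves can stay bounded however long the task is. This property fails for deterministic hidden dynamics unless the state is enlarged.

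Two questions remain. First, $L$ can be as large as $N$ when both $|S|/\epsilon$ and $H$ are exponential in $N$, and we do not know whether this factor is necessary. Second, our proof does not compute the plans efficiently. It does not show that the $L_1$ bonus of [5], or any other simple bonus, attains the bound.

## References

[1] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári, "Improved algorithms for linear stochastic bandits," in *Advances in Neural Information Processing Systems*, 2011.

[2] J. Asmuth, L. Li, M. L. Littman, A. Nouri, and D. Wingate, "A Bayesian sampling approach to exploration in reinforcement learning," in *Proc. UAI*, 2009.

[3] Y. Bai, T. Xie, N. Jiang, and Y.-X. Wang, "Provably efficient Q-learning with low switching cost," arXiv:1905.12849, 2019.

[4] K. Chatterjee, L. Doyen, J.-F. Raskin, and O. Sankur, "The value problem for multiple-environment MDPs with parity objective," arXiv:2504.15960, 2025.

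[5] M. Chen, E. Frazzoli, D. Hsu, and W. S. Lee, "POMDP-lite for robust robot planning under uncertainty," arXiv:1602.04875, 2016.

[6] M. G. Crandall, H. Ishii, and P.-L. Lions, "User's guide to viscosity solutions of second order partial differential equations," *Bull. Amer. Math. Soc.*, vol. 27, 1992.

[7] C. Derman and R. E. Strauch, "A note on memoryless rules for controlling sequential control processes," *Ann. Math. Statist.*, vol. 37, 1966.

[8] E. R. Jakobsen, A. Picarelli, and C. Reisinger, "Improved order 1/4 convergence for piecewise constant policy approximation of stochastic control problems," *Electron. Commun. Probab.*, vol. 24, no. 59, 2019.

[9] L. P. Kaelbling, M. L. Littman, and A. R. Cassandra, "Planning and acting in partially observable stochastic domains," *Artificial Intelligence*, vol. 101, 1998.

[10] J. Z. Kolter and A. Y. Ng, "Near-Bayesian exploration in polynomial time," in *Proc. ICML*, 2009.

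[11] D. Kong and V. Indelman, "Open-loop POMDP simplification and safe skipping of replanning with formal performance guarantees," arXiv:2604.01352, 2026.

[12] N. V. Krylov, "Approximating value functions for controlled degenerate diffusion processes by using piece-wise constant policies," *Electron. J. Probab.*, vol. 4, no. 2, 1999.

[13] M. Mladenov, O. Meshi, J. Ooi, D. Schuurmans, and C. Boutilier, "Advantage amplification in slowly evolving latent-state environments," arXiv:1905.13559, 2019.

[14] N. Musavi, G. Puthumanaillam, R. Hernandez, W. Schafer, and M. Ornik, "When should a robot replan? Regret-guided update scheduling in time-varying MDPs," arXiv:2606.16972, 2026.

[15] D. Qiao, M. Yin, M. Min, and Y.-X. Wang, "Sample-efficient reinforcement learning with loglog(T) switching cost," arXiv:2202.06385, 2022.

[16] J.-F. Raskin and O. Sankur, "Multiple-environment Markov decision processes," in *Proc. FSTTCS*, 2014.

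[17] J. Sorg, S. Singh, and R. L. Lewis, "Variance-based rewards for approximate Bayesian reinforcement learning," in *Proc. UAI*, 2010.

## Technical Proofs

### A. Proof of Lemma 1

Let $\mathrm{Ent}(w)=\sum_\theta w_\theta\ln(|w|/w_\theta)$. For an $N\times N$ matrix $\Sigma\succeq\epsilon^2\mathrm{Id}$, let
$$
\varphi(\Sigma)=\frac\eta N\Big(\ln\det(\Sigma/\epsilon^2)-10^4\operatorname{tr}\Sigma\Big).
$$
Then $\varphi\le2\epsilon$ and $\varphi(\epsilon^2\mathrm{Id})\ge-\epsilon$. Over beliefs $b$, states $s$, vectors $\alpha\in\mathcal C_s$, and such matrices, maximize
$$
\langle\hat\alpha,b\rangle-\mathcal S_\Sigma F(b,s)-\eta\,\mathrm{Ent}(b)-\frac{4\epsilon}N\,\#\mathrm{supp}(b)+\varphi(\Sigma). \tag{3}
$$
This function is upper semicontinuous and tends to $-\infty$ as $\operatorname{tr}\Sigma\to\infty$. It therefore attains a maximum $M$, say at $(b,s^\circ,\alpha^\circ,\Sigma)$.

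Evaluate (3) at a point where $V^*-F>11\epsilon$, with an optimal $\alpha$ and the matrix $\epsilon^2\mathrm{Id}$. Smoothing raises $F$ by at most $\epsilon$, and the last three terms contribute at least $-6\epsilon$. Hence $M>4\epsilon$.

Lowering an eigenvalue of $\Sigma$ that exceeds $10^{-4}$ to $10^{-4}$ would increase $\varphi$ without increasing $\mathcal S_\Sigma F$. So all eigenvalues lie in $[\epsilon^2,10^{-4}]$. The same holds for every principal submatrix.

Suppose that $0<b_\theta<1$, and let $b'$ be $b$ conditioned on excluding $\theta$. Replacing $b$ by $b'$ lowers the first term of (3) by at most $2b_\theta$ and the second by at most $b_\theta$. Since $\mathrm{Ent}(b)\ge(1-b_\theta)\mathrm{Ent}(b')$, it lowers the third by at most $\eta b_\theta\ln N\le b_\theta$. It raises the fourth by $4\epsilon/N$. Maximality gives $b_\theta\ge\epsilon/N$.

Let $J=\mathrm{supp}(b)$ and $\mu=M+4\epsilon|J|/N-\varphi(\Sigma)>2\epsilon$. Define $p_\theta=\hat\alpha^\circ_\theta+\eta\ln b_\theta-\mu$ for $\theta\in J$. Since $\mathrm{Ent}(w)=-\langle\ln b,w\rangle-D_0(w)$,
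$$
\Gamma(w,s,\alpha)=\Phi(w,s)-\langle\hat\alpha,w\rangle+\eta\,\mathrm{Ent}(w)+\mu|w|.
$$
Comparing (3) at $w/|w|$ with $M$ gives $\Gamma\ge0$, with equality at the maximizer. This proves (a).

In particular, $\Psi(\cdot,s^\circ)\ge0$ with equality at $b$. So $p$ is a subgradient of $\Phi(\cdot,s^\circ)$ at an interior point of $\mathbb R_+^J$, and regularity gives $p\in[0,1]^J$.

At a terminal state $\Phi(w,s)=\langle\alpha,w\rangle$, so $\Gamma\ge(\mu-\eta)|w|\ge\epsilon|w|$. This proves (b).

For (c), extend $u$ by zeros and compare (3) at $(w/|w|,s,\alpha,\Sigma+uu^\top)$ with $M$. The left side of (c) is at least $|w|(\varphi(\Sigma+uu^\top)-\varphi(\Sigma))$. Now use $\det(\Sigma+uu^\top)=(1+u^\top\Sigma^{-1}u)\det\Sigma$ and $(\Sigma^{-1})_{JJ}\succeq(\Sigma_{JJ})^{-1}$. The matrix in the statement is $\Sigma_{JJ}$. $\blacksquare$

### B. Proof of Lemma 2

(a) The function $\Psi(\cdot,s)$ is convex, with slopes in $[-1,1]$ in each coordinate. The function $D$ is strictly convex and superlinear, and it has infinite slope at the boundary. So $z=z(s)$ exists, is unique, and is positive, and $-\ln(z/b)$ is a subgradient of $\Psi(\cdot,s)$ at $z$. This gives $b/e\le z\le eb$ and
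$$
h(w,s)\ge\sum_\theta\Big(w_\theta\ln\frac{w_\theta}{z_\theta}-w_\theta+z_\theta\Big)\ge\|\sqrt w-\sqrt z\|^2 .
$$
The last claim follows from $\delta\le cb_\theta$.

(b) The definitions and $D_0\ge0$ give
$$
\min_{\alpha\in\mathcal C_s}\Gamma(w,s,\alpha)\le h(w,s)+m(s)-m_0(s). \tag{4}
$$
At a terminal state take $w=z(s)$. Lemma 1(b) gives $m(s)-m_0(s)\ge\epsilon/e>\delta$.

(c) Put $v=(w+z)/2$ and $y=(w-z)/(w+z)$, so that $w=v(1+y)$ and $z=v(1-y)$. By (a), we have $b/3\le v\le3b$ and
$$
\langle v,y^2\rangle\le\|\sqrt w-\sqrt z\|^2\le\delta,\qquad\|y\|^2\le3N\delta/\epsilon\le1/4 .
$$
Also $x/2=\operatorname{artanh}y$, so $|x_\theta/2-y_\theta|\le y_\theta^2$.

We show that noise in the direction $x$ is cheap at $v$. Let $\sigma=(16\lambda)^{-1/2}$ and $u=\sigma x/2$. Let $g$ be a standard normal scalar, let $\zeta=\exp(gu-u^2/2)$, and let $\bar g$ be $\sigma g$ clipped to $[-1,1]$. Then
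$$
\mathrm E|\zeta_\theta-1-\sigma gy_\theta|\le Cy_\theta^2,\qquad\mathrm E|\sigma g-\bar g|\le e^{-1/(2\sigma^2)}=e^{-8\lambda}\le\delta.
$$
Therefore $\mathrm E|v\zeta-v(1+\bar gy)|\le C\delta$. The function $\Phi$ is Lipschitz and convex, and $\bar g$ is symmetric. Hence
$$
\mathcal S_{uu^\top}\Phi(v,s)-\Phi(v,s)\le\frac{\Phi(w,s)+\Phi(z,s)}2-\Phi(v,s)+C\delta\le\frac\delta2+C\delta .
$$
For the last step, $h-\Phi$ is convex in the weights, so the second difference of $\Phi$ is at most that of $h$. We also have $h(w,s)\le\delta$, $h(z,s)=0$, and $h(v,s)\ge0$.

By (4) and the convexity of $h$, some $\alpha$ has $\Gamma(v,s,\alpha)\le2\delta$. Apply Lemma 1(c) at $v$, using $|v|\ge1/3$ and $(\eta/N)\|u\|^2\le C\delta$. We obtain
$$
\ln(1+u^\top\Sigma^{-1}u)\le\frac{CN\delta}\eta=\frac{Cc}{L\lambda^2}.
$$
For small $c$ the right side is at most 1, so $u^\top\Sigma^{-1}u\le Cc/(L\lambda^2)$. Finally, $x^\top\Sigma^{-1}x=64\lambda\,u^\top\Sigma^{-1}u$. $\blacksquare$

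### C. Proof of Lemma 3

Let $\bar m(s)$ be the supremum of $\mathrm E[m(s_\tau)-3\sum_{t<\tau}I(s_t,a_t)]$ over policies and stopping times. This is a finite MDP with kernel $Q$ that terminates under every policy. Bellman's equation gives $\bar m\ge m$ and $q\ge0$. The optimum is attained by a plan, with $\tau$ the first time at which $\bar m=m$.

Let $\bar m-m$ attain its maximum $\chi$ at $s$. Run the optimal plan from $s$, and put $w_t=z(s)\Lambda_t$. Let $\tau'$ be the earlier of $\tau$ and the first time with $h(w_t,s_t)>\delta$. Stability of $\Phi$, the bound $|z(s)|\le3$, and (2) give
$$
m(s)+3\kappa\ge\mathrm E\Big[m(s_{\tau'})+h(w_{\tau'},s_{\tau'})-3\sum_{t<\tau'}I\Big]\ge\mathrm E\Big[m(s_{\tau'})-3\sum_{t<\tau'}I\Big]+\delta P(\tau'<\tau).
$$
Optimality of the plan gives
$$
\bar m(s)=\mathrm E\Big[\bar m(s_{\tau'})-3\sum_{t<\tau'}I\Big]\le\mathrm E\Big[m(s_{\tau'})-3\sum_{t<\tau'}I\Big]+\chi P(\tau'<\tau).
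$$
Thus $\chi\le3\kappa+\max\{\chi-\delta,0\}$. Since $\delta>3\kappa$, this forces $\chi\le3\kappa$. $\blacksquare$

### D. Proof of Lemma 4

Put $w_t=z(s_0)\Lambda_t$. Let $\tau'$ be the first time at which the run exits, the phase ends, or the policy is about to take an action with $q(s_t,a_t)\ge\delta_1$. Such an action ends the phase surely. Hence, if there is an exit, it occurs at $\tau'$.

Before $\tau'$ the clock coin has heads probability exactly $q/\delta_1$, and it lands heads at most once. So $\mathrm E\sum_{t<\tau'}q\le\delta_1$. By the hypothesis, (2), and Lemma 3,
$$
\begin{aligned}
\mathrm E\,h(w_{\tau'},s_{\tau'})&\le m(s_0)+3d_k(\beta)+3\,\mathrm E\sum_{t<\tau'}I-\mathrm E\,m(s_{\tau'})\\
&\le3\delta_1+3\kappa+\mathrm E\sum_{t<\tau'}q\le7\delta_1 .
\end{aligned}
$$
Markov's inequality gives $P(\text{exit})\le7/2000$.

At an exit, Lemma 2(a) gives $w_{\tau',\theta}\le2eb_\theta+2h$, where $h>\delta$ is the excess. Since $z_\theta(s_0)\ge b_\theta/e$ and $2e\delta\le b_\theta$,
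$$
\Lambda_{\tau',\theta}\le2e^2+2eh/b_\theta\le16h/\delta .
$$
The second claim follows from $16\cdot7/2000\le0.06$. $\blacksquare$

### E. Proof of Lemma 5

Fix $i<k$ and write $d=d_i(\beta)$. We prove that
$$
d_{i+1}(\beta)-2\kappa\le\Big(1-\frac1{2e^4}\Big)(d-2\kappa). \tag{5}
$$
Since $d_0\le1$ and $2e^4<110$, this gives $d_k(\beta)\le2\kappa+e^{-8\lambda}\le3\kappa$.

*Step 1: Regret.* Treat voluntary stopping as an extra action, *quit*, that ends the phase without a transition. For open $s$, let $W(w,s)\in[0,d|w|]$ be the supremum of the gain of $F_i$ in a phase started at $(w,s)$. Define $\rho(w,s,\text{quit})=W(w,s)$. For $a\in A$, define
$$
\rho(w,s,a)=(F_i+W)(w,s)-\mathrm E\big[F_i(w',s')+W(w',s')\mathbf 1\{\text{the phase continues}\}\big].
$$
Bellman's inequality gives $\rho\ge0$. Suppose that a policy runs until the phase ends or until it is interrupted at a stopping time $\iota$. By telescoping, the gain of $F_i$ is
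$$
W(w,s_0)-\mathrm E\sum_t\rho(w\Lambda_t,s_t,a_t)-\mathrm E\big[W(w\Lambda_\iota,s_\iota);\ \text{interrupted}\big], \tag{6}
$$
where the sum is over the actions taken.

Fix $|w|=1$, an open state $s_0$, and any policy $\pi$ that may quit. Let $d'$ be its gain for $F_{i+1}$. Let $g$ be a standard normal vector in $\mathbb R^J$, and let $\zeta(g)$ be the noise obtained from $G=(\Sigma/k)^{1/2}g$. Averaging (6) over the starting weights $w\zeta(g)$ gives
$$
d'=\overline W-\mathcal R,\qquad\overline W=\mathrm E_gW(w\zeta(g),s_0)\le d, \tag{7}
$$
where $\mathcal R\ge0$ is the average total regret of $\pi$.

*Step 2: A cost that depends only on the state and the action.* At times within the phase and before an exit, put
$$
\xi_t=(\Sigma/k)^{-1/2}\ln\frac{z(s_0)\Lambda_t}{z(s_t)}.
$$
By Lemma 2, at these times $1/9\le\Lambda_t\le9$ and $\|\xi_t\|\le r$, where $r^2=Cc/L\le1$. Define
$$
\tilde\rho(g,s,a)=\rho\big(w\,\zeta(g)\,z(s)/z(s_0),\,s,\,a\big).
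$$
The regret at time $t$ is then $\tilde\rho(g+\xi_t,s_t,a_t)$.

Let $\nu(s,a)$ be the expected number of times that $\pi$ takes $a$ in $s$ before an exit. Let $\psi(s,a)$ be the mean of $\xi_t$ over these visits, or zero if $\nu(s,a)=0$. Then $\|\psi(s,a)\|\le r$. Define
$$
\ell(s,a)=\mathrm E_g\big[\tilde\rho(g,s,a)\,\mathbf 1\{\langle g,\psi(s,a)\rangle\ge-2\}\big].
$$
The Gaussian shift formula states that $\mathrm E_g\tilde\rho(g+\xi,s,a)=\mathrm E_g[\tilde\rho(g,s,a)e^{\langle g,\xi\rangle-\|\xi\|^2/2}]$. Together with Jensen's inequality and $\rho\ge0$, it gives
$$
\mathcal R\ge\sum_{s,a}\nu(s,a)\,\mathrm E_g\Big[\tilde\rho(g,s,a)\,e^{\langle g,\psi(s,a)\rangle-1/2}\Big]\ge e^{-5/2}\sum_{s,a}\nu(s,a)\ell(s,a). \tag{8}
$$

*Step 3: The plan.* Consider the finite MDP on the open states, with kernel $Q$, that stops when the phase ends. Each action, including quit, costs $e^{3/2}\ell(s,a)$. Add one more stopping action, *abort*, with cost $9d$.

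Following $\pi$ and aborting at an exit costs at most $e^4\mathcal R+0.036d$, by (8) and Lemma 4. Every policy terminates in this MDP, so some stationary deterministic policy $f$ costs no more. The policy $f$ is a plan together with a stopping rule, and it does not depend on $g$.

Run $f$ from the weights $w\zeta(g)$. Interrupt it at an exit, at an abort, or as soon as
$$
|\langle g,\xi_t\rangle|>1\quad\text{or}\quad|\langle g,\psi(s_t,a_t)\rangle|>1. \tag{9}
$$
Fix a run of $f$ and a time $t$ before an exit or an abort. If (9) fails, the Gaussian density at $g$ is at most $e^{3/2}$ times the density at $g+\xi_t$, and $\langle g+\xi_t,\psi(s_t,a_t)\rangle\ge-2$. Substituting $g'=g+\xi_t$ shows that the regret incurred at time $t$, averaged over $g$, is at most $e^{3/2}\ell(s_t,a_t)$.

An abort before an exit contributes at most $9d\,\mathrm E|w\zeta|=9d$ to the last term of (6). So regrets and aborts together contribute at most the cost of $f$, which is at most $e^4\mathcal R+0.036d$. Exits contribute at most $0.06d$, by Lemma 4.

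*Step 4: Interruptions by (9) are rare.* Let $Z$ be the largest of the quantities in (9) over the times before an exit or an abort. The run is independent of $g$. For $n$ vectors of norm at most $r$, the expected largest absolute inner product with $g$ is at most $r\sqrt{2\ln(2n)}$. We bound $\mathrm EZ$ in three ways.

- Since $Z\le r\|g\|$, we have $\mathrm EZ\le r\sqrt N$.
- The run involves at most $2H$ vectors in expectation. Jensen's inequality gives $\mathrm EZ\le r\sqrt{2\ln(4H)}$.
- Under $f$, the vector $\psi(s_t,a_t)$ takes at most $|S|$ values. To cover the vectors $\xi_t$, let $\varrho=\epsilon/(18000\sqrt{kN})$. Start a new block whenever $\Lambda_t$ has moved by Euclidean distance at least $\varrho$ from the start of the current block. Stopped at an exit, $\Lambda_t$ is a martingale with coordinates at most $9N/\epsilon$. The expected number of blocks is therefore at most $1+81N^3/(\epsilon\varrho)^2\le(N/\epsilon)^C$. Two times in one block with the same state satisfy $\|\xi_t-\xi_{t'}\|\le18\varrho\sqrt k/\epsilon=10^{-3}/\sqrt N$. Keeping one vector for each block and state gives $\mathrm EZ\le Cr\sqrt{\ln(|S|N/\epsilon)}+10^{-3}$.

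Thus $\mathrm EZ\le Cr\sqrt L+10^{-3}\le0.01$ for small $c$, and $P(Z>1)\le0.01$. Interruptions by (9) contribute at most
$$
9d\,\mathrm E\big[|w\zeta|;\,Z>1\big]\le9d\big(P(Z>1)+\mathrm E|w\zeta-w|\big)\le0.18\,d,
$$
because $\Sigma_{\theta\theta}\le10^{-4}$.

*Step 5: Conclusion.* For each $g$, the interrupted run follows a plan until a stopping time. Since $F_i$ is $\kappa$-stable, its gain averaged over $g$ is at most $\kappa$. By (6) and Steps 3 and 4,
$$
\kappa\ge\overline W-e^4\mathcal R-d/2 .
$$
By (7), $\overline W=d'+\mathcal R$ and $\mathcal R\le d-d'$. Hence $e^4d'\le\kappa+(e^4-\frac12)d$. Taking the supremum over $w$, $s_0$, and $\pi$ proves (5). $\blacksquare$
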